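\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathcal{Z}}

\begin{document}

\begin{frontmatter}

\title{Randomizing the Sobolev Index Makes Restarted Anderson Acceleration Nearly Optimal for Linear Operators That Generate the Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The norm in the least-squares problem of Anderson acceleration (AA) is a free parameter. We prove that varying it at random changes the complexity of the method. Our setting is a linear fixed-point operator, exact arithmetic, and the restarted scheme that follows $m$ Picard steps by one AA step. Suppose that the system matrix is Hermitian positive definite with condition number $\kappa$, that it generates the $\mathcal{H}^{-s}$ norms, and that the mixing step is nonexpansive. For fixed $m$, every constant index $s$ needs order $\kappa$ evaluations in the worst case. If $s$ is redrawn in each cycle from a geometric distribution with mean $S$, then with high probability $\kappa^{\gamma}$ evaluations suffice, up to logarithms. Here $\gamma<1$ for every $S>0$, and $\gamma\to1/2$ as $S\to\infty$. We also determine the best worst-case convergence factor that any distance functions can give to AA with memory $m$, over all normal matrices with spectrum in a given compact set. It is a weighted Chebyshev constant. Neither a sliding nor a restarted window can beat it, and the restarted scheme in random norms generated by the matrix approaches it as $S\to\infty$.
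\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Anderson acceleration (AA) is an extrapolation method for the equation $x=G(x)$~\cite{anderson}. It replaces the Picard update $x_{k+1}=G(x_k)$ by an affine combination of the last $m+1$ updates, with coefficients that minimize the norm of the same combination of residuals. For a linear operator $G(x)=Ax+G(0)$ and unlimited memory, it is essentially GMRES for the matrix $M=I-A$~\cite{walker}. If $M$ is positive definite with condition number $\kappa$, then unlimited memory gains a digit in $\mathcal{O}(\sqrt\kappa)$ steps, whereas Picard iteration needs order $\kappa$.

Much less is known for finite $m$. Toth and Kelley showed that AA is not slower than Picard iteration for a linear contraction~\cite{toth}. Garner, Lerman, and Zhang proved an improved convergence factor for symmetric operators~\cite{garner}, and Lerman and Zhang characterized the affine contractions for which there is a strict improvement~\cite{lerman}. These results use one norm throughout the iteration, and they do not lower the exponent of $\kappa$.

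Yang, Townsend, and Appel\"o proposed to use the norm itself as a means of acceleration~\cite{yang}. They observed large gains from the $\mathcal{H}^{-2}$ norm on elliptic problems, and they bounded the effect of a single AA step after a run of Picard steps, assuming that the weight of the norm and $A$ have the same eigenvectors. They also remarked that the distance function may be changed during the iteration. Their work leaves two questions. Can the choice of norm alone improve the order of the iteration count? What is the best convergence factor, as a function of $m$, that it can deliver?

Similar questions have been asked about restarted GMRES. Essai found experimentally that changing the inner product at each restart can help greatly~\cite{essai}, and random weights sometimes help too~\cite{najafi,guttel}. Embree, Morgan, and Nguyen explained these effects with experiments and an analysis of $2\times2$ matrices, and they introduced weights in a cosine basis~\cite{embree}. Fixed nonstandard norms are studied in~\cite{hawkins,matalon}. Gradient methods that use a different power of $M$ in each line search are known to converge~\cite{friedlander}. Acceleration without memory is also known when the step sizes are placed deliberately, using known or estimated spectral bounds, at Leja points~\cite{reichel} or according to the arcsine law~\cite{zhigljavsky,kalousek}. We know of no earlier proof that changing the norm lowers the exponent of $\kappa$.

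We answer both questions for linear problems whose matrix is a function of the weight that defines the norm. Our scheme repeats the step analyzed in~\cite{yang}, with a fresh geometrically distributed Sobolev index of mean $S$ in each cycle.

First, let $M$ be Hermitian positive definite and let the mixing step be nonexpansive. A constant index reduces the residual by no more than $\exp(-\mathcal{O}(m^2/\kappa))$ per cycle in the worst case (Theorem~\ref{thm:lower}). A random index achieves, with high probability and up to a prefactor that is independent of the dimension, the factor
\[
\exp\left(-\tfrac12(1-\gamma)\,m\,\kappa^{-\gamma}\right),\qquad \gamma=\tfrac12+\tfrac12(1+c_0S)^{-1/3},
\]
where $c_0>0$ is an absolute constant (Theorem~\ref{thm:definite}). Thus, arbitrarily rare changes of the index give a polynomial speedup, and $S=\log^3\kappa$ gives the order $\sqrt\kappa$ of unlimited memory, already for $m=1$.

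Second, let $M$ range over the normal matrices with spectrum in a compact set $E\subset\C\setminus\{0\}$. We identify a constant $\rho_m(E)$ that no choice of distance functions can beat in the worst case (Theorem~\ref{thm:lower}) and that random norms approach as $S\to\infty$ (Theorem~\ref{thm:normal}). No definiteness or contractivity is assumed. In particular, GMRES(1) in such norms comes arbitrarily close to the worst-case convergence factor of full GMRES.

The lower bound $\rho_m(E)$ covers both the sliding and the restarted window. Our upper bounds are for the restarted window only, and all results assume exact arithmetic.

Section~\ref{sec:aa} describes the method and proves the lower bounds. Section~\ref{sec:analysis} contains the two convergence theorems. In Section~\ref{sec:examples}, we apply them to the Poisson and Helmholtz equations, and Section~\ref{sec:conclusion} lists what remains open.

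\section{Anderson acceleration with a changing norm}\label{sec:aa}

Let $G(x)=Ax+G(0)$ act on $\C^n$, where $M=I-A$ is nonsingular, and let $\|\cdot\|$ be the Euclidean norm. No constant in this paper depends on $n$. We fix a memory parameter $m\geq1$ and a mixing parameter $\beta\geq0$. With a sliding window, AA computes
\begin{equation}\label{eq:sliding}
x_{k+1}=\sum_{i=0}^{\min(m,k)}\alpha_i^{(k)}\left[(1-\beta)x_{k-i}+\beta G(x_{k-i})\right],\qquad \sum_i\alpha_i^{(k)}=1.
\end{equation}
Algorithm~\ref{alg:AA} is the restarted version, which is a form of alternating AA~\cite{pratapa}. One cycle costs $m+1$ evaluations of $G$. Ties in the minimization are broken by any deterministic rule.

\begin{algorithm}[ht!]
\caption{Restarted AA with a changing norm\label{alg:AA}}
\begin{algorithmic}
\STATE {\bf Input:} $x_0$, $m$, $\beta$, a family of norms $d_s$, and indices $s_0,s_1,\ldots$.
\FOR{$k=0,1,\ldots$}
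\STATE Set $x_{k,0}=x_k$ and $x_{k,i+1}=G(x_{k,i})$ for $0\leq i\leq m$.
\STATE Minimize $d_{s_k}\big(\sum_{i=0}^m\alpha_i(x_{k,i+1}-x_{k,i})\big)$ over $\alpha\in\C^{m+1}$ with $\sum_i\alpha_i=1$.
\STATE Set $x_{k+1}=\sum_{i=0}^m\alpha_i\left[(1-\beta)x_{k,i}+\beta x_{k,i+1}\right]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\Q_m$ be the set of polynomials $q$ of degree at most $m$ with $q(0)=1$. The residuals $f_k=G(x_k)-x_k$ satisfy $x_{k,i+1}-x_{k,i}=A^if_k$. Hence,
\begin{equation}\label{eq:recurrence}
f_{k+1}=R(M)q_k(M)f_k,\qquad R(\lambda)=1-\beta\lambda,
\end{equation}
where $q_k$ minimizes $d_{s_k}(q(M)f_k)$ over $q\in\Q_m$. For $\beta=0$, this is restarted GMRES($m$).

For normal $M$, we write $\mu_k$ for the spectral measure of $f_k$, so that $\|p(M)f_k\|^2=\int|p|^2d\mu_k$. If $\mu_k$ has at most $m$ atoms, then $f_{k+1}=0$.

\subsection{The $\mathcal{H}^{-s}$ norms and the random index}

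If $M$ is Hermitian with spectrum in $[a,b]\subset(0,\infty)$, then we put $\kappa=b/a$ and use
\begin{equation}\label{eq:norm}
d_s(f)=\left\|(a_0I+M)^{-s/2}f\right\|,\qquad s\in\mathbb{R},
\end{equation}
with a fixed $a_0\in[0,a]$. The choice $a_0=0$ needs no information about the spectrum. When $M$ is a multiple of a discrete Laplacian, \eqref{eq:norm} is a multiple of a discrete $\mathcal{H}^{-s}$ norm (see Section~\ref{sec:poisson}).

We call a random variable $J$ \emph{geometric with mean $S>0$} if $\mathbb{P}(J=j)=S^j/(1+S)^{j+1}$ for $j\geq0$. We use three properties:
\begin{equation}\label{eq:geometric}
\mathbb{P}(J=j)\leq\frac1{1+S},\qquad \mathbb{P}(J>u)\leq e^{-u/(1+S)},\qquad \Ex\, W(J+1)\leq\Big(1+\frac1S\Big)\Ex\, W(J),
\end{equation}
for $u\geq0$ and any function $W\geq0$. The last one follows from $\mathbb{P}(J=j)=(1+1/S)\,\mathbb{P}(J=j+1)$. The same stability under shifts underlies the perturbed-leader method in online learning~\cite{kalai}.

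\subsection{The connection with polynomial approximation}

For a nonempty compact set $E\subset\C\setminus\{0\}$, define
\begin{equation}\label{eq:rho}
\rho_{m,N}(E)=\Big(\min_{T\in\Q_{mN}}\max_{\lambda\in E}\left|R(\lambda)^NT(\lambda)\right|\Big)^{1/N},\qquad \rho_m(E)=\inf_{N\geq1}\rho_{m,N}(E).
\end{equation}
By submultiplicativity, the infimum is also the limit as $N\to\infty$. For $\beta=0$, we have $\rho_m(E)=\rho_1(E)^m$, and $\rho_1(E)$ is the worst-case convergence factor of full GMRES on $E$.

The next theorem shows that a constant index is limited by the first term of this sequence, and that every method is limited by its infimum. The proof combines the minimax argument for normal matrices~\cite{greenbaum} with the memory effect of windowed AA~\cite{desterck}.

\begin{theorem}\label{thm:lower}
\emph{(a)} For every $K\geq1$, there are a normal matrix $M$ with spectrum in $E$ and an initial residual $f_0\neq0$ with the following property. Whatever coefficients $\alpha_i$ are used, the residual after $K$ cycles of Algorithm~\ref{alg:AA}, or after $(m+1)K$ steps of~\eqref{eq:sliding}, has norm at least $\rho_m(E)^K\|f_0\|$.

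\emph{(b)} Let $E=[a,b]$ with $0<a<b$, and let $s\in\mathbb{R}$. There are a Hermitian matrix $M$ with spectrum in $E$ and $f_0\neq0$ such that Algorithm~\ref{alg:AA}, with the norm~\eqref{eq:norm} and $s_k=s$ for all $k$, satisfies
\[
\|f_K\|=\rho_{m,1}(E)^K\|f_0\|\geq\exp\Big(-\frac{2(m+1)^2K}{\kappa-1}\Big)\|f_0\|,\qquad K\geq1.
\]
\end{theorem}

\begin{proof}
The integral $\int|R^NT|^2d\nu$ is convex in $T$ and linear in the probability measure $\nu$ on $E$. By the minimax theorem, some $\nu$ satisfies
\begin{equation}\label{eq:minimax}
\min_{T\in\Q_{mN}}\int|R^NT|^2d\nu=\rho_{m,N}(E)^{2N}.
\end{equation}
Only finitely many moments of $\nu$ are involved, so by Carath\'eodory's theorem we may assume that $\nu$ has finite support. Let $M$ be the diagonal matrix of its atoms.

(a) Take $N=K$ and let $f_0$ have entries $\nu(\{\lambda\})^{1/2}$. It suffices to show that the residual has the form $R(M)^KT(M)f_0$ with $T\in\Q_{mK}$. For Algorithm~\ref{alg:AA}, this follows from~\eqref{eq:recurrence}. For~\eqref{eq:sliding}, the residual polynomials obey $p_0=1$ and $p_{k+1}=R\sum_i\alpha_i^{(k)}p_{k-i}$. If $\beta=0$, then $p_k=1$. Otherwise, induction shows that $p_k\in\Q_k$ is divisible by $R^{\lceil k/(m+1)\rceil}$.

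(b) Take $N=1$, and let $q_*$ attain the minimum in~\eqref{eq:rho}. By~\eqref{eq:minimax}, $|Rq_*|=\rho_{m,1}(E)>0$ at every atom of $\nu$, and $q_*$ minimizes $\int|Rq|^2d\nu$. Let $f_0$ have entries $(a_0+\lambda)^{s/2}|R(\lambda)|\nu(\{\lambda\})^{1/2}$, so that $d_s(q(M)f_0)^2=\int|Rq|^2d\nu$. A least-squares residual is unique, and therefore $f_1=R(M)q_*(M)f_0$. The modulus of each entry has been multiplied by $\rho_{m,1}(E)$, so the same happens in every cycle.

Finally, $Rq_*\in\Q_{m+1}$ gives $\rho_{m,1}(E)\geq1/T_{m+1}(1+2/(\kappa-1))$, where $T_{m+1}$ is the Chebyshev polynomial. The function $\log T_{m+1}$ is concave on $[1,\infty)$, with value $0$ and slope $(m+1)^2$ at $1$. This gives the stated bound.
\end{proof}

\section{Error analysis of Anderson acceleration in random norms}\label{sec:analysis}

A single cycle can increase the residual, so we cannot argue one cycle at a time. Instead, we show that a random index usually places each root of $q_k$ near an eigenvalue that is significant in the residual. The roots then behave like Leja points~\cite{reichel}. We begin with a deterministic principle that turns this property into a bound.

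\subsection{Bounding the residual by a minimum}

Let $M$ be normal, fix $K\geq1$, and suppose that $f_K\neq0$. For $0\leq k<K$, we call an eigenvalue $\xi$ a \emph{$\Lambda$-witness for cycle $k$} if
\begin{equation}\label{eq:witness}
\|f_{k+1}\|\leq\Lambda\|f_j\|\prod_{l=j}^{k-1}|R(\xi)q_l(\xi)|\qquad\text{for all }0\leq j\leq k.
\end{equation}

\begin{lemma}\label{lem:witness}
If $\mu_k(B)>K\Lambda^{-2}\|f_{k+1}\|^2$, then $B$ contains a $\Lambda$-witness for cycle $k$.
\end{lemma}

\begin{proof}
We have $d\mu_k=\prod_{l=j}^{k-1}|Rq_l|^2d\mu_j$, and $\mu_j$ has mass $\|f_j\|^2$. Hence, the eigenvalues that violate~\eqref{eq:witness} for a given $j$ have $\mu_k$-measure at most $\Lambda^{-2}\|f_{k+1}\|^2$. There are at most $K$ values of $j$.
\end{proof}

The usual estimate for a Krylov method takes the maximum of the residual polynomial over the spectrum. The next lemma allows us to take the \emph{minimum} of a majorant. Its proof moves from one reference point to another, as in the analysis of Leja points by Andrievskii and Nazarov~\cite{nazarov}.

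\begin{lemma}\label{lem:chain}
Let $X$ be a set, let $\Z$ be a finite family of subsets of $X$, called cells, and let $\Lambda\geq1$. For $0\leq k<K$, let $\psi_k:X\to(0,\infty]$ and let $\Z_k\subseteq\Z$ be nonempty. Suppose that:
\begin{enumerate}
\item[(i)] for each $j<K$, the infimum of $\prod_{l=j}^{K-1}\psi_l$ over $X$ equals its infimum over the cells in $\Z_j\cup\cdots\cup\Z_{K-1}$;
\item[(ii)] if $z$ lies in a cell of $\Z_k$, then $\|f_{k+1}\|\leq\Lambda\|f_j\|\prod_{l=j}^{k}\psi_l(z)$ for all $j\leq k$.
\end{enumerate}
Then,
\[
\|f_K\|\leq\Lambda^{|\Z|}\|f_0\|\inf_{z\in X}\prod_{l=0}^{K-1}\psi_l(z).
\]
\end{lemma}

\begin{proof}
Let $N_j=|\Z_j\cup\cdots\cup\Z_{K-1}|$, with $N_K=0$. We show by downward induction on $j$ that
\[
\|f_K\|\leq\Lambda^{N_j}\|f_j\|\prod_{l=j}^{K-1}\psi_l(z)\qquad\text{for all }z\in X.
\]
This is trivial for $j=K$. For $j<K$, by (i) we may assume that $z$ lies in a cell of $\Z_j\cup\cdots\cup\Z_{K-1}$. Let $k\geq j$ be the last index for which this cell belongs to $\Z_k$. Then $N_{k+1}\leq N_j-1$. The induction hypothesis at $k+1$, followed by (ii), gives
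\[
\|f_K\|\leq\Lambda^{N_j-1}\|f_{k+1}\|\prod_{l=k+1}^{K-1}\psi_l(z)\leq\Lambda^{N_j}\|f_j\|\prod_{l=j}^{K-1}\psi_l(z).\qedhere
\]
\end{proof}

The factor $\Lambda$ is paid once for each cell, however many cycles are performed.

\subsection{Error analysis for positive definite matrices}

In this subsection, $M$ is Hermitian with spectrum in $[a,b]\subset(0,\infty)$, the norms are those in~\eqref{eq:norm}, and $C$ denotes absolute constants. We first show that a root lies close to a significant part of the spectral measure, unless it moves substantially when $s$ increases by one. The formula for the derivative of a root is due to A.~Markov~\cite[Sec.~6.12]{szego}.

\begin{lemma}\label{lem:roots}
Suppose that the spectral measure $\mu$ of $f$ has more than $m$ atoms, and let $q^{(s)}$ minimize $d_s(q(M)f)$ over $\Q_m$. Then $q^{(s)}$ has roots $\theta_1(s)<\cdots<\theta_m(s)$ in $[a,b]$, which are smooth and strictly decreasing in $s$. For given $i$ and $s$, put $V=\log(\theta_i(s)/\theta_i(s+1))$ and
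\[
B=\left\{\lambda\in[a,b]:\ \lambda\leq\tfrac32\theta_i(s),\ \ \left|\log(\lambda/\theta_i(s))\right|\leq13V+\sqrt{12V}\right\}.
\]
Then $\mu(B)\geq\frac16\kappa^{-2|s|-2m}\|q^{(s)}(M)f\|^2$.
\end{lemma}

\begin{proof}
For real $t$, let $d\mu^{(t)}=\lambda(a_0+\lambda)^{-t}d\mu$. The normal equations say that $q^{(t)}$ is orthogonal in $L^2(\mu^{(t)})$ to all polynomials of degree less than $m$. Thus, $q^{(t)}$ is the orthogonal polynomial of degree $m$. Its roots are simple, lie in $[a,b]$, and depend smoothly on $t$.

Fix $t$, and write $\theta=\theta_i(t)$, $y=\lambda/\theta$, and $p=\prod_{j\neq i}(1-\lambda/\theta_j(t))$. Let $\nu$ be the probability measure proportional to $p^2d\mu^{(t)}$. It has at least two atoms, and the orthogonality of $q^{(t)}$ and $p$ gives $\int y\,d\nu=1$. Now differentiate $\int p\prod_j(\lambda-\theta_j(t))\,d\mu^{(t)}=0$ in $t$, with $p$ held fixed. The terms containing $\theta_j'$ for $j\neq i$ vanish by orthogonality, and we obtain
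\[
-\frac{\theta_i'(t)}{\theta_i(t)}=\int(y-1)\log\frac{a_0+\lambda}{a_0+\theta}\,d\nu\geq\frac12\int(y-1)\log y\,d\nu>0.
\]
The first inequality holds because $\lambda/(a_0+\lambda)\geq1/2$ on $[a,b]$.

By the mean value theorem, we can choose $t\in[s,s+1]$ so that the left side equals $V$. Markov's inequality gives $\nu(y>3/2)\leq2/3$ and $\nu((y-1)\log y>12V)\leq1/6$. With $\ell=|\log y|$, we have $(y-1)\log y\geq\ell^2/(1+\ell)$. Outside the two exceptional sets, therefore, $y\leq3/2$ and $\ell\leq12V+\sqrt{12V}$. Since $e^{-V}\theta_i(s)\leq\theta\leq\theta_i(s)$, it follows that $\nu(B)\geq1/6$.

On $[a,b]$, the weight $\lambda(a_0+\lambda)^{-t}$ varies by a factor of at most $\kappa^{|s|+2}$, and $|p|\leq\kappa^{m-1}$. Moreover, $p\in\Q_m$, so the optimality of $q^{(s)}$ implies $\int p^2d\mu\geq\kappa^{-|s|}\|q^{(s)}(M)f\|^2$. Hence,
\[
\frac16\leq\nu(B)\leq\kappa^{|s|+2}\,\frac{\int_Bp^2d\mu}{\int p^2d\mu}\leq\frac{\kappa^{2|s|+2m}\mu(B)}{\|q^{(s)}(M)f\|^2}.\qedhere
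\]
\end{proof}

Next, we need a majorant for one factor of $q_k$ whose minimum is at a prescribed point. For $0<\delta\leq1/3$, let $g(y)=|1-y|+\delta y$. For $0<\tau\leq3/2$, let $g_\tau$ be the continuous function on $[0,\infty)$ that agrees with $g$ at $0$ and $\tau$, is affine on $[0,\tau]$, and has slope $1+\delta$ on $[\tau,\infty)$. Since $g$ is convex with slope at most $1+\delta$, we have $g_\tau\geq g\geq\delta$. Since $g(\tau)\leq1$, the function $g_\tau$ is nonincreasing on $[0,\tau]$.

\begin{lemma}\label{lem:average}
There are absolute constants $c_1\in(0,1/3]$ and $C_1\geq1$ with the following property. Let $0<\eta<1$, $\gamma=(1+\eta)/2$, and $\delta=c_1\eta^{3/2}$. If $V\geq0$, $0<\tau\leq3/2$, and $|\log\tau|\leq\delta+13V+\sqrt{12V}$, then
\[
(1-\gamma)\int_0^\infty\log g_\tau(y)\,\frac{dy}{y^{1+\gamma}}\leq-\frac\eta8+\frac{C_1(1-\gamma)}{\eta^2}\,V.
\]
\end{lemma}

\begin{proof}
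We compare with the classical integral
\[
\int_0^\infty\log|1-y|\,\frac{dy}{y^{1+\gamma}}=\frac\pi\gamma\cot(\pi\gamma)=-\frac\pi\gamma\tan\frac{\pi\eta}2\leq-\frac{\eta}{1-\gamma},
\]
where we used $\sin(\pi\eta/2)\geq\eta$ and $\cos(\pi\eta/2)\leq\pi(1-\gamma)$.

Put $\ell=|\log\tau|$, $D=\delta+2\ell$, and $\Delta=g_\tau-g$. If $\tau\leq1$, then $\Delta(y)=2(\min(y,1)-\tau)_+$. If $\tau>1$, then $\Delta(y)\leq2(1-1/\tau)y\leq\min(2/3,2\ell)y$. In both cases, $g_\tau(y)\leq|1-y|+Dy$. Since $\log(1+u)\leq\frac32u^{2/3}$, we find that
\[
\int_{1/2}^\infty\log\frac{g_\tau(y)}{|1-y|}\,\frac{dy}{y^{1+\gamma}}\leq CD^{2/3}.
\]
On $[0,1/2]$, we use
\[
\log\frac{g_\tau(y)}{1-y}\leq(\delta y+\Delta(y))(1+2y),\qquad \int_0^{1/2}(1+2y)\,\frac{dy}{y^{\gamma}}\leq\frac1{1-\gamma}+1.
\]
The term $\delta y$ contributes at most $\delta/(1-\gamma)+\delta$. The term $\Delta$ contributes at most $\int_\tau^14y^{-\gamma}dy\leq4\ell$ if $\tau\leq1$, and at most $\min(2/3,2\ell)/(1-\gamma)+2\ell$ if $\tau>1$. Therefore, the left side in the statement is at most
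\[
-\eta+\delta+\min(2/3,2\ell)+C(1-\gamma)\big(D+D^{2/3}\big).
\]
If $\eta\geq8/9$, then $2/3\leq3\eta/4$. Otherwise, $1-\gamma>1/18$. In either case, $\min(2/3,2\ell)\leq3\eta/4+18(1-\gamma)D$. The assumption on $\tau$ and the inequality $V^{1/3}\leq\delta^{2/3}+\delta^{-4/3}V$ give
\[
D+D^{2/3}\leq C\big(\delta^{2/3}+V^{1/3}+V\big)\leq C\big(\delta^{2/3}+\delta^{-4/3}V\big).
\]
We arrive at the bound $-\eta/4+C\delta^{2/3}+C(1-\gamma)\delta^{-4/3}V$. It remains to choose $c_1$ so that $Cc_1^{2/3}\leq1/8$.
\end{proof}

We set $c_0=1/(16C_1)$ and state the first main result.

\begin{theorem}\label{thm:definite}
Let $M$ be Hermitian with spectrum in $[a,b]\subset(0,\infty)$, and let $0\leq\beta\leq2/b$. Run Algorithm~\ref{alg:AA} with the norms~\eqref{eq:norm} and $s_k=\bar s+J_k$, where $\bar s\in\mathbb{R}$ and the $J_k$ are independent and geometric with mean $S>0$. Put
\[
\gamma=\tfrac12+\tfrac12(1+c_0S)^{-1/3}.
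\]
For every $x_0$ and $0<\varepsilon<1$, with probability at least $1-\varepsilon$, the following holds for all $K\geq1$:
\[
\|f_K\|\leq\Big(\frac{2K}{\varepsilon}\Big)^{C(m+|\bar s|)(1+S)^{3/2}\log^2(2\kappa)}\exp\Big(-\frac{(1-\gamma)\,mK}{2\kappa^\gamma}\Big)\|f_0\|,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Let $\eta=2\gamma-1$ and $\delta=c_1\eta^{3/2}$. Note that $|R|\leq1$ on $[a,b]$. The first two steps are deterministic. In them, we fix $K$ with $f_K\neq0$, so that $\mu_0,\ldots,\mu_{K-1}$ each have more than $m$ atoms, and we put $s^*=\max_{k<K}|s_k|$.

\emph{Step 1: The majorants.} Let $\theta_{k,i}(s)$ be the roots from Lemma~\ref{lem:roots} for $f=f_k$. Write $\theta_{k,i}=\theta_{k,i}(s_k)$, and let $V_{k,i}$ and $B_{k,i}$ be the number and the set given by that lemma at $s=s_k$. Since $\|f_{k+1}\|\leq\|q_k(M)f_k\|$, Lemma~\ref{lem:witness} shows that $B_{k,i}$ contains a $\Lambda_0$-witness $\xi_{k,i}$ for cycle $k$, where $\Lambda_0=3\sqrt K\kappa^{s^*+m}$.

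Take $X=[0,\infty)$, and let the cells be the single points $a(1+\delta)^j$ that lie in $[a,b]$. Let $z_{k,i}$ be the largest such point not exceeding $\xi_{k,i}$, and let $\Z_k$ consist of $z_{k,1},\ldots,z_{k,m}$. The ratio $\tau_{k,i}=z_{k,i}/\theta_{k,i}$ satisfies the assumptions of Lemma~\ref{lem:average} with $V=V_{k,i}$. Define
\[
\psi_k(\lambda)=\prod_{i=1}^mg_{\tau_{k,i}}(\lambda/\theta_{k,i}).
\]
The function $\sum_{l=j}^{K-1}\log\psi_l$ is concave between consecutive points of $\Z_j\cup\cdots\cup\Z_{K-1}$. It is nonincreasing before the first of these points and increasing after the last. This is condition (i) of Lemma~\ref{lem:chain}.

If $z\leq\xi\leq(1+\delta)z$, then $|1-\xi/\theta|\leq g(z/\theta)$ for every $\theta>0$. Hence, $|R(\xi_{k,i})q_l(\xi_{k,i})|\leq\psi_l(z_{k,i})$ for all $l$. Together with $\psi_k\geq\delta^m$, this gives condition (ii) with $\Lambda=\Lambda_0\delta^{-m}$. We conclude that
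\begin{equation}\label{eq:everywhere}
\log\frac{\|f_K\|}{\|f_0\|}\leq|\Z|\log\Lambda+\sum_{k=0}^{K-1}\log\psi_k(\lambda)\qquad\text{for every }\lambda\geq0.
\end{equation}

\emph{Step 2: Averaging.} We evaluate~\eqref{eq:everywhere} at $\min(\lambda,b)$ and integrate against the probability measure $\omega$ that has an atom of mass $\gamma$ at $a$ and density $\gamma(1-\gamma)a^\gamma\lambda^{-1-\gamma}$ on $(a,\infty)$.

Consider one root, drop its subscripts, and let $F(\lambda)=\log g_\tau(\lambda/\theta)$. Because $z\geq a$, the function $F$ is concave on $[0,a]$, and $F(0)=0$. Thus, $F(\lambda)\geq\lambda F(a)/a$ on that interval, which gives
\[
\int F\,d\omega\leq\gamma(1-\gamma)a^\gamma\int_0^\infty F(\lambda)\,\frac{d\lambda}{\lambda^{1+\gamma}}\leq\Big(\frac a\theta\Big)^\gamma\Big(-\frac\eta{16}+\frac{C_1(1-\gamma)}{\eta^2}\,\gamma V\Big).
\]
The second inequality is Lemma~\ref{lem:average}. Here, $\gamma V\leq e^{\gamma V}-1$. Also, $c_0S=\eta^{-3}-1\geq2(1-\gamma)\eta^{-3}$, so that $C_1(1-\gamma)\eta^{-2}\leq\eta S/32$.

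For $\lambda\geq b$, we have $g_\tau(\lambda/\theta)=(1+\delta)\lambda/\theta+|1-\tau|-\tau$. Its constant term is at most $1$, and $(1+\delta)b/\theta\geq1$. Therefore,
\[
F(\lambda)-F(b)\geq\log\frac{1+\lambda/b}2\geq\frac12\log\frac\lambda b,
\]
and replacing $\lambda$ by $\min(\lambda,b)$ lowers $\int F\,d\omega$ by at least $(1-\gamma)\kappa^{-\gamma}/(2\gamma)$.

Now define $W_k(s)=\sum_{i=1}^m(a/\theta_{k,i}(s))^\gamma$, which is increasing in $s$ with values in $(0,m]$, and put
\[
U_k=\frac{\eta S}{32}\big(W_k(s_k+1)-W_k(s_k)\big),\qquad Y_k=\frac\eta{16}W_k(s_k).
\]
Summing the estimates above over all roots yields
\begin{equation}\label{eq:pathwise}
\log\frac{\|f_K\|}{\|f_0\|}\leq|\Z|\log\Lambda-\frac{(1-\gamma)mK}{2\kappa^\gamma}+\sum_{k=0}^{K-1}(U_k-Y_k).
\end{equation}

\emph{Step 3: The random index.} Set $U_k=Y_k=0$ if $\mu_k$ has at most $m$ atoms. Let $\Ex_k$ denote expectation conditional on $s_0,\ldots,s_{k-1}$. These indices determine the function $W_k$, so~\eqref{eq:geometric} gives $\Ex_kU_k\leq\frac12\Ex_kY_k$. Both $U_k$ and $Y_k$ lie in $[0,(1+S)m]$. With $\sigma=1/(3(1+S)m)$, the inequality $e^u\leq1+u+u^2$ for $|u|\leq1$ shows that
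\[
\Ex_k\,e^{\sigma(U_k-Y_k)}\leq1+\sigma\Ex_k(U_k-Y_k)+\frac\sigma3\Ex_k(U_k+Y_k)\leq1.
\]
By the maximal inequality for nonnegative supermartingales, with probability at least $1-\varepsilon/2$ the last sum in~\eqref{eq:pathwise} is at most $3(1+S)m\log(2/\varepsilon)$ for all $K$.

By~\eqref{eq:geometric} and a union bound, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq:tail}
J_k\leq(1+S)\log\big(4(k+1)^2/\varepsilon\big)\qquad\text{for all }k\geq0.
\end{equation}
Since $1/\delta\leq C(1+S)^{1/2}$, we then have
\[
|\Z|\leq C(1+S)^{1/2}\log(2\kappa),\qquad \log\Lambda\leq C(m+|\bar s|)(1+S)\log(2\kappa)\log(2K/\varepsilon).
\]
Substituting these bounds into~\eqref{eq:pathwise} completes the proof.
\end{proof}

To read Theorem~\ref{thm:definite} as an iteration count, fix $m$, $\bar s$, and $\varepsilon$, and let $\kappa\geq2$. For any fixed $S>0$, the residual is reduced by a factor $\mathrm{tol}<1$ within
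\[
\mathcal{O}\big(\kappa^\gamma(\log(1/\mathrm{tol})+\log^3\kappa)\big)
\]
evaluations of $G$, where $\gamma<1$. If $S=\log^3\kappa$, then $\gamma=1/2+\mathcal{O}(1/\log\kappa)$, and the count becomes $\mathcal{O}(\sqrt\kappa\,(\log(1/\mathrm{tol})+\log^8\kappa))$. By Theorem~\ref{thm:lower}(b), the same algorithm with $S=0$ needs order $\kappa\log(1/\mathrm{tol})$ evaluations in the worst case.

\subsection{Error analysis for normal matrices}

We now drop the assumptions of definiteness and of a nonexpansive mixing step, and we obtain the exact constant. Let $E\subset\C\setminus\{0\}$ be compact and let $\Gamma\geq1$. Let $H_1,\ldots,H_r$ be commuting Hermitian matrices with $\|H_l\|\leq\Gamma$. We assume that
\begin{equation}\label{eq:function}
M=\varphi(H_1,\ldots,H_r),
\end{equation}
where $\varphi$ is a $\Gamma$-Lipschitz map from their joint spectrum into $E$. We allow any norms, Euclidean or not, that satisfy
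\begin{equation}\label{eq:equivalent}
\Gamma^{-1}\|P_sf\|\leq d_s(f)\leq\Gamma\|P_sf\|,\qquad P_s=\exp\Big(-\frac12\sum_{l=1}^rs^{(l)}H_l\Big),
\end{equation}
for all vectors $s=(s^{(1)},\ldots,s^{(r)})$ of nonnegative integers. Sobolev norms correspond to $r=1$ and $H_1=\log(I+L)$ for an elliptic operator $L$. Every normal matrix with spectrum in $E$ is covered by $H_1=(M+M^*)/2$ and $H_2=(M-M^*)/(2\mathrm{i})$, with $\Gamma$ depending only on $E$.

Lemma~\ref{lem:roots} is replaced by the fact that a random weight makes any subspace nearly invariant. The identity behind it is familiar from the Toda and double-bracket flows~\cite{brockett}.

\begin{lemma}\label{lem:invariant}
Let $\mathcal{V}\subseteq\C^n$ have dimension $m$. For $t\in\mathbb{R}^r$, let $\Pi_t$ be the orthogonal projector onto $P_t\mathcal{V}$, and let $e(t)=\|M^{-1}\Pi_t-\Pi_tM^{-1}\|_F$. If the coordinates of $s$ are independent and geometric with mean $S$, then
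\[
\Ex\int_{s+[0,1]^r}e(t)^2\,dt\leq\frac{4mr\,\Gamma^3}{(1+S)\operatorname{dist}(0,E)^4}.
\]
\end{lemma}

\begin{proof}
The map $1/\varphi$ has Lipschitz constant at most $\Gamma/\operatorname{dist}(0,E)^2$. Comparing entries in a common orthonormal eigenbasis gives
\[
e(t)^2\leq\frac{\Gamma^2}{\operatorname{dist}(0,E)^4}\sum_{l=1}^r\|H_l\Pi_t-\Pi_tH_l\|_F^2.
\]
The derivative of the projector in the $l$th coordinate is
\[
\partial_l\Pi_t=-\tfrac12\left[(I-\Pi_t)H_l\Pi_t+\Pi_tH_l(I-\Pi_t)\right].
\]
Hence, $\partial_l\operatorname{tr}(H_l\Pi_t)=-\frac12\|H_l\Pi_t-\Pi_tH_l\|_F^2$. Since $|\operatorname{tr}(H_l\Pi_t)|\leq m\Gamma$, the $l$th term of the sum has integral at most $4m\Gamma$ along every line in the $l$th direction. A uniform point of $s+[0,1]^r$ has independent coordinates, each with density at most $1/(1+S)$. For each $l$, we condition on the other coordinates and integrate.
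\end{proof}

\begin{theorem}\label{thm:normal}
Assume~\eqref{eq:function} and~\eqref{eq:equivalent}. Run Algorithm~\ref{alg:AA} with indices $s_k$ whose coordinates are all independent and geometric with mean $S$. For every $\rho>\rho_m(E)$, there are constants $S_*$ and $C$, depending only on $\rho$, $E$, $m$, $\beta$, $r$, and $\Gamma$, with the following property. If $S\geq S_*$, then for every $x_0$ and $0<\varepsilon<1$, with probability at least $1-\varepsilon$,
\[
\|f_K\|\leq\Big(\frac{2K}\varepsilon\Big)^{C(1+S)}\rho^K\|f_0\|\qquad\text{for all }K\geq1.
\]
\end{theorem}

\begin{proof}
In this proof, constants depend only on the quantities listed in the statement.

\emph{Step 1: The roots are approximate eigenvalues.} Suppose that $\mu_k$ has more than $m$ atoms. Write $q_k(\lambda)=\prod_{i=1}^m(1-u_{k,i}\lambda)$, where $u_{k,i}=0$ is allowed, and let $p_i$ be this product without its $i$th factor. Let $\Pi_t$ and $e_k(t)$ be as in Lemma~\ref{lem:invariant} for $\mathcal{V}=\operatorname{span}\{Mf_k,\ldots,M^mf_k\}$.

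For $t\in s_k+[0,1]^r$, put $v=P_tp_i(M)f_k\neq0$. Then $v\in P_tf_k+P_t\mathcal{V}$ and $Mv\in P_t\mathcal{V}$. Therefore,
\[
\min_{q\in\Q_m}\|P_tq(M)f_k\|=\|(I-\Pi_t)v\|=\|(I-\Pi_t)M^{-1}\Pi_tMv\|\leq e_k(t)\|Mv\|.
\]
The norms $d_{s_k}$ and $\|P_t\,\cdot\|$ are equivalent uniformly in $s_k$, so $q_k$ attains this minimum up to a constant factor. Since $P_tq_k(M)f_k=(I-u_{k,i}M)v$, we obtain
\begin{equation}\label{eq:ritz}
\|(I-u_{k,i}M)v\|\leq C_2\,e_k(t)\|v\|.
\end{equation}
Both $e_k(t)$ and $\|M^{-1}\|$ are bounded by constants. It follows that $|u_{k,i}|\leq C_3$, and hence that $|Rq_k|\leq C_4$ on $E$, for some constants $C_3,C_4\geq1$.

\emph{Step 2: A comparison polynomial.} Fix $\tilde\rho$ with $\rho_m(E)<\tilde\rho<\rho$. By~\eqref{eq:rho}, there are $N$ and $T\in\Q_{mN}$ with $\max_E|R||T|^{1/N}<\tilde\rho$. We claim that there are $\chi\in(0,1)$ and $0<\delta<\min(1,\operatorname{dist}(0,E))$ such that
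\begin{equation}\label{eq:compare}
|R(\lambda)|\prod_{i=1}^m|1-u_i\lambda|\leq\tilde\rho\,\Bigg(|T(z)|^{-1/N}\prod_{i=1}^m\frac{\max(|z-\zeta_i|,\delta)}{|\zeta_i|}\Bigg)^{\chi}
\end{equation}
whenever $\lambda,\zeta_1,\ldots,\zeta_m\in E$, $|z-\lambda|\leq2\delta$, and $|1-u_i\zeta_i|\leq(1+C_3)\delta$ for all $i$.

Indeed, let $y_i=\max(|z-\zeta_i|,\delta)/|\zeta_i|$. With a constant $C\geq1$ that is independent of $\chi$ and $\delta$, we have $\delta/C\leq y_i\leq C$ and
\[
|1-u_i\lambda|\leq|1-\lambda/\zeta_i|+|\lambda/\zeta_i|\,|1-u_i\zeta_i|\leq y_i+C\delta\leq\big(C^{1-\chi}+C^2\delta^{1-\chi}\big)y_i^{\chi}.
\]
Thus, it suffices that
\[
\big(C^{1-\chi}+C^2\delta^{1-\chi}\big)^m\max_{\lambda\in E,\ |z-\lambda|\leq2\delta}|R(\lambda)||T(z)|^{\chi/N}\leq\tilde\rho.
\]
If we let $\delta\to0$ and then $\chi\to1$, the left side tends to $\max_E|R||T|^{1/N}<\tilde\rho$. This proves the claim, and we fix such $\chi$ and $\delta$.

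\emph{Step 3: The majorants.} Call cycle $k$ \emph{bad} if $\mu_k$ has more than $m$ atoms and $C_2^2\int_{s_k+[0,1]^r}e_k(t)^2dt>\delta^2/4$. Otherwise, call it \emph{good}. Fix $K$ with $f_K\neq0$, and let $s^*$ be the largest coordinate of $s_0,\ldots,s_{K-1}$. Take $X=\C$, and let $\Z$ be a fixed finite cover of $E$ by closed discs of radius $\delta$ with centers in $E$.

If cycle $k<K$ is good, then choose $t\in s_k+[0,1]^r$ with $C_2e_k(t)\leq\delta/2$. By~\eqref{eq:ritz}, the spectral measure of $v$ gives mass at least $\frac34\|v\|^2$ to the set $B=\{\lambda\in E:|1-u_{k,i}\lambda|\leq\delta\}$. Since $P_t$ commutes with $M$ and $p_i$ is bounded on $E$, this mass is at most $C\|P_t\|^2\mu_k(B)$. In addition,
\[
\|f_{k+1}\|\leq C\|p_i(M)f_k\|\leq C\|P_t^{-1}\|\|v\|.
\]
Thus, $\mu_k(B)\geq e^{-C(1+s^*)}\|f_{k+1}\|^2$. By Lemma~\ref{lem:witness}, $B$ contains a $\Lambda_0$-witness for cycle $k$, where $\Lambda_0=\sqrt Ke^{C(1+s^*)}$. Choose a disc of $\Z$ that contains this witness. Its center $\zeta_{k,i}$ satisfies $|1-u_{k,i}\zeta_{k,i}|\leq(1+C_3)\delta$. Let $\Z_k$ consist of these discs for $1\leq i\leq m$, and let $\psi_k(z)$ be the right side of~\eqref{eq:compare} with $\zeta_i=\zeta_{k,i}$.

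If cycle $k$ is bad, then we use $\mu_k(E)=\|f_k\|^2\geq C_4^{-2}\|f_{k+1}\|^2$. After enlarging $C$, the set $E$ contains a $\Lambda_0$-witness. Let $\Z_k$ consist of one disc that contains it, and put $\psi_k\equiv C_4$.

We now verify the conditions of Lemma~\ref{lem:chain}. A point $z$ in a disc of $\Z_k$ lies within $2\delta$ of a witness $\xi$ for cycle $k$. By~\eqref{eq:compare} and Step 1, $|R(\xi)q_l(\xi)|\leq\psi_l(z)$ for every $l$. Moreover, $\psi_k\geq1/C$ on every disc of $\Z$. Hence, (ii) holds with $\Lambda=C\Lambda_0$.

For (i), consider the exterior of the discs in $\Z_j\cup\cdots\cup\Z_{K-1}$. On this set and its boundary, $(\prod_{l=j}^{K-1}\psi_l)^{-N/\chi}$ is a constant multiple of the modulus of the rational function
\[
\prod_{\substack{j\leq l<K\\ l\text{ good}}}\frac{T(z)}{\prod_{i=1}^m(z-\zeta_{l,i})^N}.
\]
Its poles lie at centers of the discs, and it is holomorphic at infinity because $\deg T\leq mN$. The maximum modulus principle gives (i).

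Applying Lemma~\ref{lem:chain} at $z=0$, we find that
\begin{equation}\label{eq:atzero}
\|f_K\|\leq\Lambda^{|\Z|}\|f_0\|\prod_{k=0}^{K-1}\pi_k,
\end{equation}
where $\pi_k=\tilde\rho$ for a good cycle and $\pi_k=C_4$ for a bad one.

\emph{Step 4: The random index.} By Lemma~\ref{lem:invariant}, the probability that cycle $k$ is bad, conditional on $s_0,\ldots,s_{k-1}$, is at most $C/(1+S)$. Choose $S_*$ so that this is at most $(\rho-\tilde\rho)/C_4$ for $S\geq S_*$. Then $\prod_{k<K}(\pi_k/\rho)$ is a nonnegative supermartingale, so with probability at least $1-\varepsilon/2$ it never exceeds $2/\varepsilon$. As in~\eqref{eq:tail}, with probability at least $1-\varepsilon/2$ we have $s^*\leq(1+S)\log(4rK^2/\varepsilon)$ for all $K$. The theorem now follows from~\eqref{eq:atzero}.
\end{proof}

Theorems~\ref{thm:lower}(a) and~\ref{thm:normal} match. Consider all $\rho$ for which some rule for choosing distance functions guarantees a reduction by $e^{o(K)}\rho^K$ after $(m+1)K$ evaluations, with probability at least $1/2$ and uniformly over initial guesses and normal matrices with spectrum in $E$. The infimum of these $\rho$ is exactly $\rho_m(E)$. Allowing a sliding window, or coefficients chosen with full knowledge of $M$, does not lower it.

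Theorem~\ref{thm:normal} also applies to any diagonalizable $M$ with spectrum in $E$, if one uses
\[
d_s(f)=\big\|\exp\big(-\tfrac12(s^{(1)}-\mathrm{i}s^{(2)})M\big)f\big\|.
\]
In eigenvector coordinates, these norms satisfy~\eqref{eq:equivalent}, with $H_1$ and $H_2$ the real and imaginary parts of the diagonal matrix of eigenvalues. The constants $S_*$ and $C$ then depend on the condition number of the eigenvector matrix, but the factor $\rho_m(E)$ does not.

\subsubsection{The dependence on the memory parameter}

The optimal factor is explicit when $\beta=1$ and the spectrum of $A$ lies in $[0,1-1/\kappa]$, so that $E=[1/\kappa,1]$. In the variable $x=(1-\lambda)\kappa/(\kappa-1)$, the polynomials $R^NT$ are those of degree at most $(m+1)N$ that have an $N$-fold zero at $0$ and equal $1$ at $\kappa/(\kappa-1)$. These are the incomplete polynomials of Lorentz, with $\vartheta=1/(m+1)$.

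We use the following classical result~\cite{kemperman,saffvarga,safftotik}. For $x>1$, the largest value of $|p(x)|/\max_{[0,1]}|p|$, among polynomials $p$ of this degree with this zero, is
\[
\exp\big((m+1)N\,[\,\mathfrak{g}(x,\infty)-\vartheta\,\mathfrak{g}(x,0)+o(1)\,]\big),\qquad N\to\infty,
\]
where $\mathfrak{g}$ is the Green function of the complement of $[\vartheta^2,1]$. The difference of Green functions vanishes at $x=1$ and has derivative $(1-\vartheta^2/x)/\sqrt{(x-\vartheta^2)(x-1)}$. Therefore,
\[
-\log\rho_m(E)=(m+1)\int_1^{\kappa/(\kappa-1)}\sqrt{\frac{x-\vartheta^2}{x-1}}\,\frac{dx}x=2\sqrt{\frac{m(m+2)}\kappa}\,\big(1+\mathcal{O}(1/\kappa)\big).
\]
For large $\kappa$, the best norms thus recover the fraction $\sqrt{m(m+2)}/(m+1)$ of the rate of full GMRES per evaluation. This is about $87\%$ for $m=1$ and $97\%$ for $m=3$.

\section{Examples}\label{sec:examples}

We apply the theorems to linear model problems of the kinds considered in~\cite{yang}.

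\subsection{Contractive and noncontractive operators for Poisson's equation}\label{sec:poisson}

Let $L$ be the standard finite difference matrix for $-\nabla^2$ on $(0,1)^d$, with Dirichlet conditions and mesh width $h$. Its spectrum lies in $[4d,4d/h^2]$. The weighted Jacobi method with weight $2/3$ has $M=h^2L/(3d)$, so we may take $b=4/3$, $\kappa=h^{-2}$, and $\beta=1$. With $a_0=h^2/(3d)$, the norm~\eqref{eq:norm} is a multiple of $\|(I+L)^{-s/2}f\|$. This is a discrete $\mathcal{H}^{-s}$ norm, and it can be evaluated with a sine transform.

Take $\bar s=2$. Then a cycle uses the $\mathcal{H}^{-2}$ norm with probability $1/(1+S)$ and a weaker norm otherwise. By Theorem~\ref{thm:definite}, order $h^{-2\gamma}$ evaluations suffice, up to logarithms. The exponent is less than $2$ for every $S>0$ and tends to $1$ as $S\to\infty$.

Richardson iteration has $M=L$ and is noncontractive. Theorem~\ref{thm:definite} restricts only $\beta$, so the same count holds for $0\leq\beta\leq h^2/(2d)$.

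For variable coefficients, a fast transform may not be available. With $a_0=0$ and an integer $s\leq0$, however, $d_s(f)^2=f^*M^{|s|}f$ requires only products with $M$. For a run of $K$ cycles, take $\bar s=-\lceil(1+S)\log(4K^2/\varepsilon)\rceil$. On the event~\eqref{eq:tail}, every index in the run is nonpositive, and a cycle needs $\mathcal{O}(|\bar s|)$ additional products.

\subsection{The Helmholtz equation}

Let $L$ be a symmetric positive definite discretization of $-\nabla\cdot c^2\nabla$, and suppose that $M=L-k_0^2I$ is nonsingular and indefinite. Take $m=1$, $\beta=0$, and $d_s(f)=\|(I+L)^{-s/2}f\|$. For any constant index $s$, there is $f_0\neq0$ with $f_0^*(I+L)^{-s}Mf_0=0$, and the iteration never leaves this initial guess.

With a random index, Theorem~\ref{thm:normal} applies to every compact set $E\subset\mathbb{R}\setminus\{0\}$ that contains the spectrum of $M$. The polynomial $1-\lambda^2/\max_E\lambda^2$ shows that $\rho_1(E)<1$. For large $S$, the iteration therefore converges almost surely from each initial guess, with a convergence factor bounded by any prescribed number above the factor $\rho_1(E)$ of full GMRES. In this example, the threshold $S_*$ depends on the mesh and on the frequency.

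\section{Conclusion}\label{sec:conclusion}

For linear problems that generate their own scale of norms, the distance function of restarted AA can do the work of a long memory. A constant Sobolev index leaves the worst-case iteration count linear in $\kappa$. A geometrically distributed index lowers the exponent for every $S>0$, and as $S$ grows it approaches the best worst-case convergence factor that memory $m$ permits.

Several cases are not covered. We have no corresponding upper bound for the sliding window, for nonlinear operators, or in finite precision, where large indices give badly scaled least-squares problems. The equivalence constant in~\eqref{eq:equivalent} must be uniform in $s$, and we do not claim this for the Neumann-based norms that were applied to Dirichlet problems in~\cite{yang}. Finally, we have not determined the best exponent $\gamma$ for a given finite $S$.

\end{document}
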